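\documentclass{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Optimization Problem}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clamp}{clamp}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\up}{^{\uparrow}}

\title{\textbf{The exact joint region of Chatterjee's, Spearman's and Blest's rank correlations, with and without stochastic monotonicity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The three pairwise exact regions of Chatterjee's $\xi$, Spearman's $\rho$ and Blest's $\nu$ are known. We determine the set of all triples $(\xi,\rho,\nu)$ attained by bivariate copulas. It is a convex body whose curved boundary has an elementary parametrization and is traced uniquely by a two-parameter copula family. We also determine the corresponding set for stochastically increasing copulas, which is not convex. Its upper surface is found by an exact reduction to a moment problem, which is solved by distributions with two atoms. In particular, we obtain the exact $(\xi,\nu)$-region of stochastically increasing copulas and, on this class, the sharp inequalities $\xi\le\rho-|\nu-\rho|$ and $|\nu-\rho|\le 27/256$.
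\end{abstract}

\section{Introduction}

The exact region of several dependence measures is the set of value vectors that they can take on one copula. It contains every sharp inequality between them. A region for three measures is not determined by its planar projections: it also tells how far two known coefficients restrict the third.

Let $\CC$ be the class of bivariate copulas, with $\Pi(u,v)=uv$ and $M(u,v)=\min\{u,v\}$. We consider Chatterjee's rank correlation \cite{Cha,DSS}, Spearman's rho and Blest's rank correlation \cite{Ble,GP},
\[
\xi(C)=6\iint(\partial_1C)^2-2,\qquad
\rho(C)=12\iint C-3,\qquad
\nu(C)=24\iint(1-u)C-2,
\]
where the integrals are over $(u,v)\in[0,1]^2$. The first measures functional dependence, the second measures monotone association, and the third gives extra weight to the leading ranks. The effect of this weight is
\[
\kappa:=\nu-\rho .
\]
We use the coordinates $(\xi,\rho,\kappa)$, which are equivalent to $(\xi,\rho,\nu)$. A copula is \emph{stochastically increasing} (SI) if $C(\cdot,v)$ is concave for every $v$. Writing $\CC\up$ for this class, we study
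\[
\RR:=\{(\xi,\rho,\kappa)(C):C\in\CC\},\qquad
\RR\up:=\{(\xi,\rho,\kappa)(C):C\in\CC\up\}.
\]

Many exact regions have been found since Schreyer, Paulin and Trutschnig \cite{SPT} settled the case of Kendall's tau and Spearman's rho. They include regions for triples of concordance-type measures \cite{KLMS,FT}. Our starting point is Rockel's $(\xi,\nu)$-region \cite{R1}. It has the form $\{(x,n):0\le x\le 1,\ |n|\le\Psi(x)\}$ with an explicitly parametrized increasing concave function $\Psi$. The $(\xi,\rho)$-region is due to Ansari and Rockel \cite{AR}. By \cite[Thm.~1.1]{R2}, the $(\rho,\kappa)$-region is the compact convex set
\[
K:=\bigl\{(r,z):|r|\le1,\ |z|\le(1-|r|)-\tfrac34(1-|r|)^{4/3}\bigr\}.
\]
Planar regions are also known for $\xi$ with Blomqvist's beta \cite{OR} and with the symmetrized Blest coefficient \cite{R3}. For SI copulas, $\xi$ is bounded by $\rho$ \cite{AR} and by Kendall's tau \cite{R4}, and its region with Spearman's footrule is given in \cite{R5}. We are not aware of an earlier description of $\RR$, of $\RR\up$, or of the $(\xi,\nu)$-region of SI copulas.

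To state the first result, put
\begin{gather}
w_{a,b}(u):=au+bu(1-u),\notag\\
k(t):=3|t|-1+(1-|t|)_+^3=3t^2-|t|^3+(|t|-1)_+^3,\label{eq:k}\\
\Lambda(a,b):=\int_0^1\!\!\int_0^1k\bigl(w_{a,b}(u)-w_{a,b}(u')\bigr)\de u\de u'.\notag
\end{gather}
The function $\Lambda$ is elementary and is evaluated in Theorem~\ref{thm:closed}. We write $f^*(r,z):=\sup_{a,b}\{ar+bz-f(a,b)\}$ for the convex conjugate.

\begin{theorem}[Exact $(\xi,\rho,\nu)$-region]\label{thm:all}
The set $\RR$ is compact and convex, and
\[
\RR=\{(x,r,z):(r,z)\in K,\ \Lambda^*(r,z)\le x\le1\}.
\]
The gradient $\nabla\Lambda$ is a diffeomorphism from $\R^2$ onto the interior of $K$, and $\Lambda^*=1$ on $\partial K$. The boundary of $\RR$ thus consists of the face $\{1\}\times K$ and the surface
\begin{equation}\label{eq:surface}
\bigl(a\,\partial_a\Lambda+b\,\partial_b\Lambda-\Lambda,\ \partial_a\Lambda,\ \partial_b\Lambda\bigr)(a,b),\qquad(a,b)\in\R^2 .
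\end{equation}
The point \eqref{eq:surface} is attained by the copula $C_{a,b}$ of Section~\ref{sec:families} and by no other copula.
\end{theorem}

The regions of \cite{R1}, \cite{AR} and \cite[Thm.~1.1]{R2} are projections of $\RR$. The extremal families of the first two are the curves $a=b$ and $b=0$ on the surface \eqref{eq:surface}.

For the SI class, let $\clamp(t):=\min\{1,\max\{0,t\}\}$. Set $\omega:=\clamp\bigl(\frac{3(|b|-a)}{4|b|}\bigr)$ if $b\neq0$ and $\omega:=\mathbf 1_{\{a<0\}}$ if $b=0$, and define
\begin{equation}\label{eq:Lup}
\Lambda\up(a,b):=(1-\omega)^2\Lambda\bigl((1-\omega)(a+|b|\omega),(1-\omega)^2b\bigr)
+2\omega\int_0^{1-\omega}k\bigl(bt(t+\tfrac23\omega)\bigr)\de t .
\end{equation}
The last integrand is piecewise polynomial. Further, let
\[
K\up:=\{(r,z):0\le r\le1,\ |z|\le(1-r)-(1-r)^{4/3}\}
\]
and $\TT:=\{(p,q,d)\in[0,1]^3:p\le q\}$. For $(r,z)\in K\up$, put
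\begin{equation}\label{eq:Gamma}
\Gamma(r,z):=\max_{(p,q,d)\in\TT}\left\{1-d^3p^2-(1-d^3)q^2\ :\
\begin{aligned}
d^2p^3+(1-d^2)q^3&=1-r,\\
d^2p^4+(1-d^2)q^4&\le1-r-|z|
\end{aligned}\right\}.
\end{equation}
The maximum exists, since $p=q=(1-r)^{1/3}$ is feasible.

\begin{theorem}[Exact $(\xi,\rho,\nu)$-region of SI copulas]\label{thm:SI}
It holds that
\[
\RR\up=\{(x,r,z):(r,z)\in K\up,\ (\Lambda\up)^*(r,z)\le x\le\Gamma(r,z)\}.
\]
Over the interior of $K\up$, each point of the lower surface is attained by exactly one SI copula, which is one of the copulas $C\up_{a,b}$ of Section~\ref{sec:families}. The upper surface is attained by the copulas $B^c_{p,q,d}$ defined there.
\end{theorem}

The two theorems have the following planar consequences.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] The exact $(\xi,\nu-\rho)$-region over $\CC$ is given by $|\nu-\rho|\le\frac14\Psi(\xi)$.
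\item[(b)] The exact $(\xi,\nu)$-region over $\CC\up$ is $\{(x,n):0\le x\le1,\ \psi(x)\le n\le\Psi(x)\}$, where $\psi$ has two branches. There are $x_*,d_*\in(0,1)$ such that
\[
\psi(x)=1-2(1-x)^{3/2}+(1-x)^2\qquad(0\le x\le x_*),
\]
while the graph of $\psi$ over $(x_*,1]$ is the curve
\[
\bigl(1-q_d^2(1-d^3),\ 1-q_d^3(2-q_d)(1-d^2)\bigr),\qquad
q_d:=\frac{5d^2+5d-4}{4d^2+4d-2},\quad d_*<d\le1 .
\]
\item[(c)] Every SI copula satisfies
\[
|\nu-\rho|\le\tfrac{27}{256}\qquad\text{and}\qquad\xi\le\rho-|\nu-\rho| .
\]
The first bound is attained, and the second is an equality exactly for $\Pi$ and $M$. In particular, $\xi\le\nu$ on $\CC\up$, and $\RR\up$ is not convex.
\end{enumerate}
\end{corollary}

Numerically, the two branches meet at $x_*\approx0.802$, $d_*\approx0.922$. These values are not used in the proofs.

Section~\ref{sec:families} introduces the extremal copulas and gives their coefficients. Section~\ref{sec:opt} states the optimization problems that they solve. Section~\ref{sec:proofs} contains all proofs.

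\section{Copula families for the boundaries of the two regions}\label{sec:families}

Throughout, $U$ and $S$ are independent and uniform on $(0,1)$, and primes on random variables denote an independent copy. A \emph{representation} of $C$ is a Borel map $Q\colon(0,1)^2\to[0,1]$, non-decreasing in its second argument, such that $(U,Q(U,S))\sim C$. The conditional quantile function is always a representation. A copula is SI if and only if its conditional laws can be chosen stochastically ordered, that is, if and only if it has a representation that is non-decreasing in both arguments.

Although $\xi$ is quadratic in $C$, it is affine in $Q$. This is a consequence of the familiar expression of $\xi$ through the mean distance of two conditionally independent responses, which is the population form of the statistic in \cite{Cha}.

\begin{lemma}[Covariance forms]\label{lem:cov}
If $Q$ represents $C$ and $V=Q(U,S)$, then
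\begin{equation}\label{eq:cov}
1-\xi(C)=12\Cov(S,V),\qquad a\rho(C)+b\kappa(C)=12\Cov(w_{a,b}(U),V).
\end{equation}
Moreover, with the event $N:=\{U<U',\ V>V'\}$,
\begin{equation}\label{eq:disc}
\begin{gathered}
1-\xi(C)=12\,\E[(S-S')\mathbf 1_N],\qquad 1-\rho(C)=12\,\E[(U'-U)\mathbf 1_N],\\
\kappa(C)=12\,\E[(U'-U)(U+U'-1)\mathbf 1_N].
\end{gathered}
\end{equation}
\end{lemma}

The survival copula of $C$ is represented by $1-Q(1-u,1-s)$. Passing to it therefore preserves $\xi$, $\rho$ and the SI property, and changes the sign of $\kappa$.

For a bounded Borel function $w$, let $G$ be the distribution function of $w(U)+S$, which is continuous. Let $C_w$ be the copula represented by $G(w(u)+s)$. It is the copula of a regression model with uniform noise, and
\[
\partial_1C_w(u,v)=\clamp\bigl(G^{-1}(v)-w(u)\bigr)\quad\text{a.e.}
\]
We set $C_{a,b}:=C_{w_{a,b}}$. The copulas $C_{a,0}$ and $C_{b,b}$ are the clamped families of \cite{AR} and \cite{R1}.

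The closed form of $\Lambda$ uses
\[
T(c_1,c_2):=\int_0^1(c_1t-c_2t^2-1)_+^4\frac{\de t}{t}.
\]
If the integrand vanishes identically, then $T=0$. Otherwise it is positive on an interval with endpoints $0<t_0<t_1\le1$, each equal to $1$ or to a root of $1-c_1t+c_2t^2$, and
\[
T(c_1,c_2)=\log\frac{t_1}{t_0}+\sum_{j=1}^8\pi_j\frac{t_1^j-t_0^j}{j},
\qquad\text{where }(1-c_1t+c_2t^2)^4=1+\sum_{j=1}^8\pi_jt^j .
\]

\begin{theorem}[Closed forms for $C_{a,b}$]\label{thm:closed}
The triple $(\xi,\rho,\kappa)(C_{a,b})$ equals \eqref{eq:surface}. The function $\Lambda$ is even in each argument. For $a\ge0$ and $b>0$,
\begin{align*}
\Lambda(a,b)={}&\frac{a^2}2+\frac{b^2}{30}-\frac{a^3}{10}-\frac{ab^2}{70}-\frac{(b-a)_+^8}{560\,b^5}\\
&+\frac{T(a+b,b)+T(b-a,b)-T(a-b,-b)}{4b}.
\end{align*}
For $a>0$, one has $\Lambda(a,0)=\frac{a^2}2-\frac{a^3}{10}+\frac{(a-1)_+^5}{10a^2}$.
\end{theorem}

For example, if $|b|\le a\le1$, then $C_{a,b}$ has
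\[
\xi=\frac{a^2}2+\frac{b^2}{30}-\frac{a^3}5-\frac{ab^2}{35},\qquad
\rho=a-\frac{3a^2}{10}-\frac{b^2}{70},\qquad
\kappa=\frac b{15}-\frac{ab}{35}.
\]
At $a=b=1$ this gives the values $\xi=\frac{32}{105}$ and $\nu=\frac{76}{105}$ of \cite{R1}.

For the lower surface of $\RR\up$, we make the parabola constant on an end interval. For $b\ge0$ and $\omega$ as in \eqref{eq:Lup}, let
\[
w\up_{a,b}(u):=w_{a,b}(\min\{u,1-\omega\}),\qquad C\up_{a,b}:=C_{w\up_{a,b}}.
\]
For $b<0$, let $C\up_{a,b}$ be the survival copula of $C\up_{a,-b}$. The function $w\up_{a,b}$ is, up to a constant, the classical isotonic regression \cite{BBBB} of $w_{a,b}$; see also \cite{Sib} for a monotone part of $\xi$.

The upper surface requires a different family. Fix $c\in[0,1]$. The intervals $I_\ell:=c(1-\ell)+[0,\ell]$ increase with $\ell\in[0,1]$. Let $O_\ell(u,s):=c(1-\ell)+\ell s$ for $u\in I_\ell$ and $O_\ell(u,s):=u$ otherwise. This represents the ordinal sum with one independent block on $I_\ell$. For $(p,q,d)\in\TT$ and $\alpha:=c(1-q)$, define
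\begin{equation}\label{eq:B}
Q(u,s):=\begin{cases}
\alpha+d\bigl(O_p(u,s/d)-\alpha\bigr),&u\in I_q,\ s<d,\\
O_q(u,s),&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{lem:B}
The map \eqref{eq:B} represents an SI copula $B^c_{p,q,d}$. With $m_j:=d^2p^j+(1-d^2)q^j$, its coefficients are
\[
\xi=1-d^3p^2-(1-d^3)q^2,\qquad\rho=1-m_3,\qquad\kappa=(2c-1)(m_3-m_4).
\]
\end{lemma}

\section{Minimizing and maximizing $\xi$ at fixed $\rho$ and $\nu$}\label{sec:opt}

Minimizing $\xi$ is a convex problem, so it suffices to find the supporting planes.

\begin{problem}\label{op:lower}
Given $(a,b)\in\R^2$, maximize $a\rho(C)+b\kappa(C)-\xi(C)$.
\end{problem}

In \cite{AR,R1}, the cases $b=0$ and $a=b$ are treated by Karush--Kuhn--Tucker conditions in a function space. Lemma~\ref{lem:cov} allows us to use the Hardy--Littlewood inequality instead, in the form that was applied to the $(\rho,\nu)$-region in \cite{R2}.

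\begin{lemma}[Rearrangement, {\cite[Lem.~2.3]{R2}}]\label{lem:HL}
Let $Z$ be integrable with continuous distribution function $G$, and let $V$ be uniform on $(0,1)$ and defined on the same space. Then $\E[ZV]\le\E[ZG(Z)]$, and equality holds exactly when $V=G(Z)$ almost surely.
\end{lemma}

\begin{theorem}[Solution to Optimization Problem~\ref{op:lower}]\label{thm:lower}
The maximum over $\CC$ is $\Lambda(a,b)$, with unique maximizer $C_{a,b}$. The maximum over $\CC\up$ is $\Lambda\up(a,b)$, with unique maximizer $C\up_{a,b}$.
\end{theorem}

Maximizing $\xi$ over $\CC\up$ is not a convex problem. Here we use the structure of the discordant pairs in \eqref{eq:disc}. Let $\Delta:=\{(u,u'):0<u<u'<1\}$, and regard its points as intervals. A Borel set $D\subseteq\Delta$ is \emph{hereditary} if it contains all subintervals of its elements. Write $|D|$ for its area and
\[
\ell(D):=\Bigl(6\iint_D(u'-u)\de u\de u'\Bigr)^{1/3}\in[0,1].
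\]

\begin{lemma}[Hereditary sets]\label{lem:her}
Every hereditary set satisfies
\[
\ell(D)^2\le2|D|,\qquad
\ell(D)^4\le6\iint_D(u'-u)\bigl(1\pm(u+u'-1)\bigr)\de u\de u'
\]
for both signs.
\end{lemma}

The first inequality is a continuous form of the Kruskal--Katona bound on the number of triangles in a graph \cite{Kru,Kat}. The weaker estimate $\ell(D)^3\le2|D|$ is, in other notation, \cite[Lem.~3.2]{R4}. We apply the lemma once in the variable $u$ and once in the variable $s$.

For a probability measure $\mu$ on $[0,1]$ with distribution function $F$, put
\[
m_j(\mu):=\int t^j\de\mu=1-\int_0^1jt^{j-1}F(t)\de t,\qquad
X(\mu):=\int_0^12tF(t)^{3/2}\de t .
\]

\begin{theorem}[Reduction to one dimension]\label{thm:red}
For every $C\in\CC\up$ there is a probability measure $\mu$ on $[0,1]$ with
\[
m_3(\mu)=1-\rho(C),\qquad m_4(\mu)\le1-\rho(C)-|\kappa(C)|,\qquad\xi(C)\le X(\mu).
\]
\end{theorem}

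\begin{problem}\label{op:upper}
Given $(r,z)\in K\up$, maximize $X(\mu)$ subject to $m_3(\mu)=1-r$ and $m_4(\mu)\le1-r-|z|$.
\end{problem}

The standard extreme point argument for moment problems \cite{Win} gives a maximizer with at most three atoms. A second-order argument removes one more.

\begin{theorem}[Solution to Optimization Problem~\ref{op:upper}]\label{thm:two}
The maximum is attained by a measure $\mu_{p,q,d}:=d^2\delta_p+(1-d^2)\delta_q$ with $(p,q,d)\in\TT$, and it equals $\Gamma(r,z)$.
\end{theorem}

By Lemma~\ref{lem:B}, these measures correspond to SI copulas, so nothing is lost in the reduction.

\section{Proofs}\label{sec:proofs}

We first treat the constructions, then the two optimization problems, and finally the results of the introduction.

\subsection{Proofs for the copula constructions}

If $Z$ has a continuous distribution function $G$, then $G(Z)-\frac12=\frac12\E[\sgn(Z-Z')\mid Z]$. For a bounded random variable $f$ and an independent copy $(f',Z')$ of $(f,Z)$, symmetrization gives
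\begin{equation}\label{eq:gini}
\Cov(f,G(Z))=\tfrac14\E[(f-f')\sgn(Z-Z')].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
The function $h(u,v):=P(Q(u,S)\le v)$ equals $\partial_1C$ almost everywhere and has integral $\frac12$. Hence
\[
1-\xi(C)=6\iint h(1-h)=3\,\E|Q(U,S)-Q(U,S')|.
\]
Since $Q$ is non-decreasing in $s$, the right-hand side equals
\[
6\,\E[V\sgn(S-S')]=6\,\E[V(2S-1)]=12\Cov(S,V).
\]
By Fubini's theorem, $\rho=12\Cov(U,V)$ and $\nu=12\,\E[(1-U)^2(1-V)]-2=12\Cov(2U-U^2,V)$. This proves \eqref{eq:cov}.

Subtracting the identities \eqref{eq:gini} for $Z=V$ and $Z=U$ gives
\[
\Cov(f,V)-\Cov(f,U)=\E[(f-f')\mathbf 1_N].
\]
For $f=S$, $f=U$ and $f=U(1-U)$, the covariance with $U$ is $0$, $\frac1{12}$ and $0$, respectively. This yields \eqref{eq:disc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
The rectangle $I_q\times(0,d)$ has area $qd$, and $Q$ distributes this mass uniformly on $[\alpha,\alpha+qd]$. The mass of $I_q\times[d,1)$ is distributed uniformly on $[\alpha+qd,\alpha+q]$, and $Q(u,s)=u$ for $u\notin I_q$. Thus $Q(U,S)$ is uniform. The map $Q$ is non-decreasing in both arguments on each piece, and the ranges of the pieces are ordered accordingly. So $Q$ represents an SI copula.

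Up to a null set, $N$ is the disjoint union of
\[
\{S'<S<d;\ U<U'\text{ both in }I_p\}\quad\text{and}\quad\{S>\max(S',d);\ U<U'\text{ both in }I_q\}.
\]
The two conditions on $(S,S')$ have probabilities $d^2/2$ and $(1-d^2)/2$. The integrals of $S-S'$ over them are $d^3/6$ and $(1-d^3)/6$. Over the pairs $u<u'$ in $I_\ell$, the functions $1$, $u'-u$ and $(u'-u)(u+u'-1)$ have integrals $\ell^2/2$, $\ell^3/6$ and $(2c-1)(1-\ell)\ell^3/6$. Now apply \eqref{eq:disc}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:closed}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: All copulas.}
Let $w$ be bounded and Borel, let $Z=w(U)+S$ have distribution function $G$, and let $V=Q(U,S)$ for a representation $Q$ of $C$. By \eqref{eq:cov}, Lemma~\ref{lem:HL} and \eqref{eq:gini},
\[
12\Cov(w(U),V)+1-\xi(C)=12\Cov(Z,V)\le3\,\E|Z-Z'|.
\]
The triangular density of $S-S'$ gives $\E|t+S-S'|=|t|+\frac13(1-|t|)_+^3$. Therefore
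\begin{equation}\label{eq:master}
12\Cov(w(U),V)-\xi(C)\le\E\,k\bigl(w(U)-w(U')\bigr).
\end{equation}
Equality forces $V=G(Z)$, and hence $C=C_w$. Conversely, the defining representation of $C_w$ gives equality. Taking $w=w_{a,b}$ proves the first claim.

\emph{Step 2: SI copulas.}
By the survival symmetry, we may assume $b\ge0$. Write $w=w_{a,b}$, $w\up=w\up_{a,b}$ and $f=w-w\up$, and let $H(u):=\int_0^u(f(t)-\E f(U))\de t$. There are three cases.
\begin{itemize}
\item If $\omega=0$, then $a\ge b$, so $w$ is non-decreasing and $H=0$.
\item If $0<\omega<1$, then
\begin{equation}\label{eq:local}
w(1-\omega+t)-w(1-\omega)=bt(\tfrac23\omega-t).
\end{equation}
Thus $w$ increases on $[0,1-\omega]$, and $\E f(U)=0$. Also $H=0$ on $[0,1-\omega]$, and $H(1-\omega+t)=\frac b3t^2(\omega-t)$ for $0\le t\le\omega$.
\item If $\omega=1$, then $3a+b\le0$, $w\up=0$ and $H(u)=\frac16u(1-u)(2bu-3a-b)$.
\end{itemize}
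In every case $w\up$ is non-decreasing, so $C_{w\up}$ is SI. Moreover, $H\ge0$, and $H$ vanishes on $[0,1-\omega]\cup\{1\}$.

For $C\in\CC\up$, the regression function $m(u)=\E[V\mid U=u]$ is non-decreasing. Integration by parts gives
\[
\Cov(f(U),V)=-\int H\de m\le0.
\]
Equality holds for $C_{w\up}$, whose regression function is constant on $[1-\omega,1]$. Applying \eqref{eq:master} to $w\up$ shows that $C_{w\up}$ is the unique maximizer and that the maximum is $\E\,k(w\up(U)-w\up(U'))$.

To evaluate this expectation, split both variables at $1-\omega$. We have
\[
w((1-\omega)u)=w_{(1-\omega)(a+b\omega),\,(1-\omega)^2b}(u),
\]
so the pairs below $1-\omega$ contribute the first term of \eqref{eq:Lup}. By \eqref{eq:local}, the mixed pairs contribute the second. The remaining pairs contribute $k(0)=0$.
\end{proof}

From now on, write $\theta=(a,b)$, $y(C):=(\rho(C),\kappa(C))$ and $D_\theta:=w_\theta(U)-w_\theta(U')$.

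\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Since $k''(t)=6(1-|t|)_+$, the function $\Lambda$ is $C^2$. By Theorem~\ref{thm:lower}, the function $\eta\mapsto\Lambda(\eta)-\langle\eta,y(C_\theta)\rangle+\xi(C_\theta)$ is non-negative and vanishes at $\theta$. Its gradient vanishes there too, which gives \eqref{eq:surface}. Evenness follows from the substitutions $u\mapsto1-u$ and $w\mapsto-w$.

The pair $(t,\sigma):=(|U-U'|,1-U-U')$ has density $1$ on $\{0<t<1,\ |\sigma|<1-t\}$. Further, $|D_\theta|=|A|$ with $A:=t(a+b\sigma)$. Let $a\ge0$ and $b>0$. Direct integration gives
\[
\E A^2=\frac{a^2}6+\frac{b^2}{90},\qquad\E A^3=\frac{a^3}{10}+\frac{ab^2}{70}.
\]
For fixed $t$, the variable $A$ runs from $(a-b)t+bt^2$ to $(a+b)t-bt^2\ge0$, and $\de\sigma=\de A/(bt)$. Hence
\[
\E|A|^3-\E A^3=\frac1{2b}\int_0^1t^3(b-a-bt)_+^4\de t=\frac{(b-a)_+^8}{560\,b^5}.
\]
A primitive of $(|A|-1)_+^3$ is $\frac14\bigl((A-1)_+^4-(-A-1)_+^4\bigr)$, so the same substitution yields
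\[
\E(|A|-1)_+^3=\frac{T(a+b,b)-T(a-b,-b)+T(b-a,b)}{4b}.
\]
Inserting these values into the second form of $k$ in \eqref{eq:k} proves the formula. For $b=0$, the last expectation is $\int_0^12(1-t)(at-1)_+^3\de t=(a-1)_+^5/(10a^2)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:red} and~\ref{thm:two}}

\begin{proof}[Proof of Lemma~\ref{lem:her}]
The section $\{u:(u,x)\in D\}$ is empty or an interval with right endpoint $x$. Let $g(x)\in[0,x]$ be its length. Heredity gives $g(x-t)\ge g(x)-t$ for $0\le t<g(x)$. Thus $A(x):=3\int_0^xg^2$ satisfies
\[
g(x)^3\le A(x)\le x^3,\qquad A(1)=\ell(D)^3 .
\]
For $\varepsilon>0$, we have $((A+\varepsilon)^{2/3})'=2g^2(A+\varepsilon)^{-1/3}\le2g$ almost everywhere. Integrating and letting $\varepsilon\downarrow0$ proves $\ell(D)^2\le2|D|$. Similarly,
\[
(A^{4/3})'=4g^2A^{1/3}\le4xg^2\le6xg^2-2g^3=6\int_{x-g}^x(x^2-u^2)\de u .
\]
Integration gives the second inequality with the plus sign. The minus sign follows by the reflection $(u,u')\mapsto(1-u',1-u)$, which preserves heredity and $\ell(D)$.
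\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Choose a representation $Q$ that is non-decreasing in both arguments. Then $S'<S$ on the event $N$. For $J=(s',s)\in\Delta$, put
\[
D_J:=\{(u,u')\in\Delta:Q(u,s)>Q(u',s')\},\qquad L(J):=\ell(D_J).
\]
Monotonicity in $u$ makes $D_J$ hereditary. Monotonicity in $s$ makes $D_J$, and hence $L(J)$, increase with the interval $J$. The function $L$ is Borel by Fubini's theorem. Let $\mu$ be its law under the density $2$ on $\Delta$, and let $F$ be the distribution function of $\mu$. By \eqref{eq:disc} and Lemma~\ref{lem:her},
\[
1-\rho=2\int_\Delta L^3=m_3(\mu),\qquad1-\rho\pm\kappa\ge2\int_\Delta L^4=m_4(\mu).
\]
Each set $E_t:=\{J:L(J)\le t\}$ is hereditary as well, so $\ell(E_t)^2\le2|E_t|=F(t)$. Using the lemma for both $D_J$ and $E_t$, we obtain
\begin{align*}
1-\xi&=12\int_\Delta(s-s')|D_J|\de J\ \ge\ 6\int_\Delta(s-s')L(J)^2\de J\\
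&=\int_0^12t\bigl(1-\ell(E_t)^3\bigr)\de t\ \ge\ \int_0^12t\bigl(1-F(t)^{3/2}\bigr)\de t=1-X(\mu).\qedhere
\end{align*}
\end{proof}

The next proof uses the usual necessary conditions in finite dimensions \cite[Thms.~12.1 and~12.5]{NW}. At a constrained local maximum with linearly independent constraint gradients, the Lagrangian is stationary for multipliers of the appropriate signs. Its Hessian is then negative semidefinite on the common kernel of these gradients.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{Step 1: At most three atoms.}
The functional $X$ is convex and weakly continuous, and the feasible set is non-empty and weakly compact. Let $\mu_0$ be a maximizer. The measures with the same $m_3$ and $m_4$ as $\mu_0$ form a compact convex set. By Bauer's maximum principle, one of its extreme points $\mu$ is also a maximizer.

If four disjoint Borel sets had positive $\mu$-mass, a non-zero linear combination $f$ of their indicators would be orthogonal to $1,t^3,t^4$ in $L^2(\mu)$. The measures $(1\pm\varepsilon f)\mu$ would then contradict extremality. Thus $\mu$ is supported on at most three points. Since $X(\mu_{p,q,d})=1-d^3p^2-(1-d^3)q^2$, it remains to exclude exactly three.

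\emph{Step 2: Stationarity.}
Suppose that the atoms are $\alpha<t<\beta$. Write $F=d_1^2$ on $[\alpha,t)$ and $F=d_2^2$ on $[t,\beta)$, with $0<d_1<d_2<1$. Keep $\alpha,\beta$ fixed and vary $(d_1,d_2,t)$. The gradients of $m_3$ and $m_4$ are independent already in $(d_1,d_2)$, because the ratio $\int\tau^3\de\tau/\int\tau^2\de\tau$ is less than $t$ over $[\alpha,t]$ and greater than $t$ over $[t,\beta]$. So there is a polynomial $P(\tau)=\lambda\tau-\gamma\tau^2$ with $\gamma\ge0$ such that the Lagrangian
\begin{equation}\label{eq:Lag}
\LL=\int_0^1\bigl(2\tau F(\tau)^{3/2}-3\tau P(\tau)F(\tau)\bigr)\de\tau
\end{equation}
is stationary and its Hessian is negative semidefinite on a line. We will show that the Hessian is positive definite.

Let $W_1:=t^2-\alpha^2$ and $W_2:=\beta^2-t^2$. Write $\langle\cdot\rangle_1$ and $\langle\cdot\rangle_2$ for the averages over $[\alpha,t]$ and $[t,\beta]$ with densities $2\tau/W_i$. Stationarity means
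\[
d_i=\langle P\rangle_i,\qquad P(t)=\frac{2(d_2^3-d_1^3)}{3(d_2^2-d_1^2)}.
\]
Consequently,
\[
e_1:=P(t)-d_1=\frac{(d_2-d_1)(d_1+2d_2)}{3(d_1+d_2)},\qquad
e_2:=d_2-P(t)=\frac{(d_2-d_1)(2d_1+d_2)}{3(d_1+d_2)}
\]
satisfy $0<e_1\le2e_2$. With $\sigma:=P'(t)$, the second derivatives at the stationary point are
\[
\LL_{d_id_i}=3d_iW_i,\quad\LL_{d_1d_2}=0,\quad\LL_{d_it}=-6td_ie_i,\quad\LL_{tt}=3t\sigma(d_2^2-d_1^2).
\]
By the Schur complement criterion, the Hessian is positive definite if
\begin{equation}\label{eq:schur}
\Sigma:=\sigma(d_2^2-d_1^2)-\frac{4td_1e_1^2}{W_1}-\frac{4td_2e_2^2}{W_2}>0 .
\end{equation}

\emph{Step 3: Proof of \eqref{eq:schur}.}
We have $0<e_2=\langle\sigma(\tau-t)-\gamma(\tau-t)^2\rangle_2$. This implies $\sigma>0$ and $4\gamma e_2\le\sigma^2$. It also gives
\begin{equation}\label{eq:e2}
e_2\le\sigma\Bigl\langle\frac{\tau^2-t^2}{2t}\Bigr\rangle_2=\frac{\sigma W_2}{4t}.
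\end{equation}
On the left interval, $e_1=\sigma n_1+\gamma n_2$, where $n_j:=\langle(t-\tau)^j\rangle_1$. With $h:=t-\alpha\in(0,t]$,
\[
W_1=h(2t-h),\qquad n_1=\frac{h(3t-2h)}{3(2t-h)},\qquad n_2=\frac{h^2(4t-3h)}{6(2t-h)}.
\]
These formulas give $n_1\ge h/3$ and $n_2\le\frac23hn_1\le2n_1^2$. They also give $n_1\le W_1/(3t)$, because $(2t-h)^2-t(3t-2h)=(t-h)^2$. Now
\[
2\gamma\sigma n_1\le2\gamma e_1\le4\gamma e_2\le\sigma^2,
\]
so $\gamma n_2\le2\gamma n_1^2\le\sigma n_1$. Therefore
\[
e_1\le2\sigma n_1\le\frac{2\sigma W_1}{3t}\le\frac{3\sigma W_1}{4t}.
\]
Together with \eqref{eq:e2}, this yields
\[
\Sigma\ge\sigma\bigl(d_2^2-d_1^2-3d_1e_1-d_2e_2\bigr)=\frac{2\sigma d_2(d_2-d_1)^2}{3(d_1+d_2)}>0 .
\]
This is the required contradiction.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:all} and~\ref{thm:SI}}

Both $\CC$ and $\CC\up$ are convex. Along a segment of copulas, $y$ is affine and $\xi$ is a quadratic polynomial. As in \cite{AR,R1}, it follows that in either class the values of $\xi$ at fixed $y$, or at fixed $\nu$, form an interval. We therefore only need the endpoints.

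\begin{proof}[Proof of Theorem~\ref{thm:all}]
Theorem~\ref{thm:lower} gives $\Lambda^*(y(C))\le\xi(C)\le1$ for every copula.

\emph{Step 1: The boundary of $K$.}
For $\theta\ne0$, the law of $w_\theta(U)$ is continuous. Put $g_\theta(u):=P(w_\theta(U)\le w_\theta(u))$. By Lemma~\ref{lem:HL} and \eqref{eq:gini}, the copula of $(U,g_\theta(U))$ maximizes $\langle\theta,y(C)\rangle$, and
\begin{equation}\label{eq:supp}
\max_{y\in K}\langle\theta,y\rangle=3\,\E|D_\theta| .
\end{equation}
Let $y\in\partial K$, and let $\theta\neq0$ be an outer normal at $y$. By \eqref{eq:k},
\[
\Lambda^*(y)\ge\langle t\theta,y\rangle-\Lambda(t\theta)=1-\E(1-t|D_\theta|)_+^3\longrightarrow1\qquad(t\to\infty).
\]
Thus $\Lambda^*(y)=1$, and every copula over $y$ has $\xi=1$.

\emph{Step 2: The lower surface.}
For $\eta\ne0$,
\[
\eta^\top\nabla^2\Lambda(\theta)\eta=6\,\E\bigl[(1-|D_\theta|)_+D_\eta^2\bigr]>0,
\]
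since $D_\eta\ne0$ almost surely and $|D_\theta|<1$ when $U$ is close to $U'$. So $\nabla\Lambda$ is a diffeomorphism onto an open set, which lies in $K$ by Theorem~\ref{thm:closed}.

If $y$ is interior to $K$, then \eqref{eq:supp} and $\Lambda(\theta)\ge3\E|D_\theta|-1$ give $\langle\theta,y\rangle-\Lambda(\theta)\le1-\varepsilon|\theta|$ for some $\varepsilon>0$. The supremum defining $\Lambda^*(y)$ is therefore attained at some $\theta$, and $\nabla\Lambda(\theta)=y$. By Theorems~\ref{thm:closed} and~\ref{thm:lower}, $C_\theta$ is the unique copula over $y$ with $\xi=\Lambda^*(y)$.

\emph{Step 3: The face $\{1\}\times K$.}
If $V$ is a function of $U$, then $\xi=1$. We show that such copulas attain every $y\in K$.

For $0<t\le1$, cut $[0,1]$ at the multiples of $t$, and let $R_t$ map each piece increasingly and affinely onto $[0,1]$. Then $R_t(U)$ is uniform conditionally on each piece. For $|\theta|=1$, let $\Phi(t\theta)$ be the value of $(\rho,\kappa)$ for the pair $(U,g_\theta(R_t(U)))$.

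By dominated convergence, $g_\theta(u)$ is jointly continuous in $(\theta,u)$. If $t_n\to t>0$, then $R_{t_n}\to R_t$ almost everywhere. Hence $\Phi$ is continuous on the punctured closed unit disc. The variable $V=g_\theta(R_t(U))$ has conditional mean $\frac12$ on each piece, so $|\Cov(f(U),V)|\le t$ for every $1$-Lipschitz $f$. Setting $\Phi(0):=0$ thus makes $\Phi$ continuous on the whole disc.

For $y\in K$, Step~1 gives $\langle\theta,\Phi(\theta)-y\rangle\ge0$ on the unit circle. It follows that $\Phi$ takes the value $y$. Otherwise $-(\Phi-y)/|\Phi-y|$ would have a fixed point by Brouwer's theorem, and this point would lie on the circle and violate the inequality. If $y\ne0$, a preimage of $y$ is non-zero and provides the required copula.

For $y=0$, let $V$ equal $4U$, $2-4U$, $3-4U$ and $4U-3$ on the four successive quarters of $(0,1)$. For a quadratic $f$, the covariance $\Cov(f(U),V)$ is a multiple of $f'(\frac18)-f'(\frac38)-f'(\frac58)+f'(\frac78)=0$. Hence $\rho=\kappa=0$.

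This proves the description of $\RR$. It is compact and convex because $K$ is, and because $\Lambda^*$ is non-negative, convex and lower semicontinuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SI}]
Let $C\in\CC\up$. Theorem~\ref{thm:red} and Jensen's inequality $m_4\ge m_3^{4/3}$ give $y(C)\in K\up$. Theorem~\ref{thm:two} then gives $\xi(C)\le\Gamma(y(C))$.

Conversely, let $(r,z)\in K\up$ and take a maximizer $(p,q,d)$ in \eqref{eq:Gamma}. Since $|z|\le m_3-m_4$, there is $c\in[0,1]$ with $z=(2c-1)(m_3-m_4)$. By Lemma~\ref{lem:B}, the copula $B^c_{p,q,d}$ attains $(\Gamma(r,z),r,z)$.

For the lower surface, note that $\CC\up$ is compact under uniform convergence and that $y$ is continuous. The functional $\xi$ is convex. It is lower semicontinuous, because uniform convergence of copulas implies weak $L^2$-convergence of their bounded partial derivatives. Hence
\[
I(y):=\min\{\xi(C):C\in\CC\up,\ y(C)=y\},
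\]
extended by $+\infty$ outside $K\up$, is well defined, convex and lower semicontinuous. Theorem~\ref{thm:lower} says that $I^*=\Lambda\up$, so $I=(\Lambda\up)^*$ by the Fenchel--Moreau theorem. At an interior point $y$ of $K\up$, the function $I$ has a subgradient $(a,b)$. Every minimizer over $y$ then solves Optimization Problem~\ref{op:lower} in $\CC\up$, and so it equals $C\up_{a,b}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}[Proof of (a)]
By Theorem~\ref{thm:all}, the regions of $(\xi,4\kappa)$ and $(\xi,\nu)$ are compact, convex and closed under raising the first coordinate up to $1$. Each is therefore determined by the maxima of $bn-x$ over its points $(x,n)$, for $b\in\R$. These maxima are $\Lambda(0,4b)$ and $\Lambda(b,b)$. They agree, since $w_{0,4b}(U)=b-b(2U-1)^2$ and $w_{b,b}(U)=b-b(1-U)^2$ have the same law.
\end{proof}

\begin{proof}[Proof of (b)]
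Put $\varphi(t):=2t^3-t^4$, which is strictly increasing on $[0,1]$. For $(p,q,d)\in\TT$, write $X=X(\mu_{p,q,d})$ and $Y=\int\varphi\de\mu_{p,q,d}$. Define
\[
\psi(x):=1-\max\{Y:(p,q,d)\in\TT,\ X\ge x\}.
\]
The constraints in \eqref{eq:Gamma} imply $1-r-z\le2m_3-m_4=Y$. Theorem~\ref{thm:SI} thus gives $\nu\ge\psi(\xi)$ on $\CC\up$.

\emph{Step 1: One may take $p=0$ and $X=x$.}
Point masses have the form $\mu_{0,q,0}$, so we only need to exclude a maximizer with $0<p<q$ and $0<d<1$. At such a point $\partial_pY>0>\partial_pX$, so the constraint is active with a positive multiplier. After division by this multiplier, the Lagrangian in $(p,d)$ is \eqref{eq:Lag} up to a constant, with $P$ a positive multiple of $3\tau-2\tau^2$.

The computation in the proof of Theorem~\ref{thm:two} applies with $(t,\beta,d_2)=(p,q,d)$ and with $d_1=0$ held fixed. Now $e_2=d/3$, and the middle term of \eqref{eq:schur} is absent. So \eqref{eq:e2} gives $\Sigma\ge\frac23\sigma d^2>0$. The Hessian in $(p,d)$ is positive definite, which is impossible at a maximum under one constraint.

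Thus we may take $p=0$. If $X>x$, then $(q,d)\ne(1,0)$, and a small move towards $(1,0)$ increases $Y=\varphi(q)(1-d^2)$. Hence
\begin{equation}\label{eq:psi}
1-\psi(x)=\max\{\varphi(q)(1-d^2):q,d\in[0,1],\ q^2(1-d^3)=1-x\}.
\end{equation}

\emph{Step 2: Attainment.}
For a maximizer in \eqref{eq:psi}, the copula $B^0_{0,q,d}$ has $(\xi,\nu)=(x,\psi(x))$. Let $\psi(x)\le n\le\Psi(x)$. As $q$ decreases to $0$, both coefficients increase continuously to $1$, so some SI copula has $\nu=n$ and $\xi\ge x$. The upper boundary in \cite{R1} is traced by the SI copulas $\Pi$, $C_{b,b}$ with $b>0$, and $M$. One of them has $\nu=n$ and $\xi\le x$. A mixture of the two copulas attains $(x,n)$.

\emph{Step 3: The two branches.}
Clearly $\psi(0)=0$ and $\psi(1)=1$. For $0<x<1$, eliminate $q$ in \eqref{eq:psi}, and denote the objective by $Y_x(d)$, where $0\le d\le x^{1/3}$. For $d>0$,
\[
(\log Y_x)'(d)=\frac{3d^2}{1-d^3}\left(\frac{3-2q}{2-q}-\frac{2(1+d+d^2)}{3(d+d^2)}\right).
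\]
Let $d_0>0$ solve $d_0+d_0^2=\frac45$. The bracket is negative for $d\le d_0$. For $d>d_0$, it has the sign of $q_d-q$, which is the sign of $\zeta(d)-(1-x)$ for $\zeta(d):=q_d^2(1-d^3)$.

Both $q_d=\frac54-\frac3{4(2d^2+2d-1)}$ and $1-d^3$ are concave on $(d_0,1)$ with values in $(0,1)$. So $\zeta$ is strictly log-concave there, and it vanishes at both endpoints. At $d=x^{1/3}$ we have $q=1$, and the derivative is negative. It follows that $Y_x$ is maximal either at $0$ or at the larger root of $\zeta(d)=1-x$.

For fixed $d>0$ and $\chi:=(1-d^3)^{-1/2}>1$, the ratio
\[
\frac{Y_x(d)}{Y_x(0)}=(1-d^2)\chi^3\,\frac{2-\chi\sqrt{1-x}}{2-\sqrt{1-x}}
\]
increases with $x$, and so does the admissible range of $d$. By this and continuity, the set of $x\in(0,1)$ for which $0$ is not a maximizer has the form $(x_*,1)$. We have $x_*>0$ because $\max\zeta<1$. We have $x_*<1$ because, for $x$ near $1$,
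\[
Y_x(x^{1/3})=1-x^{2/3}>2(1-x)^{3/2}\ge Y_x(0).
\]
For $x\le x_*$, the choice $d=0$ gives the first branch. As $x$ runs through $(x_*,1)$, the larger root increases continuously through an interval $(d_*,1)$, and $q=q_d$ there. This gives the second branch.
\end{proof}

\begin{proof}[Proof of (c)]
With $\ell=(1-r)^{1/3}$, the half-width of $K\up$ is $\ell^3(1-\ell)$, whose maximum is $27/256$. In \eqref{eq:psi} we have
\[
\varphi(q)(1-d^2)=(1-x)\,q(2-q)\,\frac{1+d}{1+d+d^2}\le1-x,
\]
with equality only if $x=1$, or if $(q,d)=(1,0)$ and hence $x=0$. Thus $\xi\le\nu$ on $\CC\up$, and equality requires $\xi=0$ or $\nu=1$. The first case is $\Pi$, and the second is $M$ by Lemma~\ref{lem:HL}. Applying this to the survival copula gives $\xi\le\rho-\kappa$ with the same equality cases, and the claimed inequality follows. Finally, $\RR\up$ contains $(0,0,0)$ and $(1,1,0)$ but not their midpoint, so it is not convex.
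\end{proof}

\end{document}
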